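# A Short Proof of Consistency for the MAP Estimator in Piecewise-Geodesic Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the consistency theorem of Chevallier, Debavelaere and Allassonnière for longitudinal manifold-valued data. We show that the theorem is false as stated: the best fit may require a degenerate covariance of the random effects, and the set of optimal parameters is then empty. We give a short proof of a corrected theorem, in which the maximum a posteriori estimator converges almost surely to a non-empty set that may contain such degenerate models. The original conclusion follows whenever that set contains none. The proof needs no tail condition and no covering estimate.

**Keywords** Bayesian estimation · Consistency · Longitudinal data · Model misspecification · Nonlinear mixed effects model

## 1 Introduction

Repeated measurements on a cohort carry information on both the typical course of a disease and its variation between patients. Mixed effects models separate these two levels. For manifold-valued measurements, Schiratti et al. [8] describe each subject as a random deformation of a common geodesic. Chevallier et al. [4] allow the common curve to be piecewise geodesic, so that a response to treatment may be followed by a relapse.

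Since real data do not follow such a model exactly, one wants the *maximum a posteriori* (MAP) estimator to approach the parameters that best approximate their distribution. The main result of [4], its Theorem 2, asserts that these parameters exist and that the estimator converges to them. We refer throughout to the manuscript version of [4], which we have not compared with the journal text.

The classical approach is that of Wald [11], as presented by van der Vaart [10]. Kiefer and Wolfowitz [5] combined it with a compactification of the mixing distributions, and Bahadur [2] extended the likelihood to a compactification by upper limits. However, this approach needs an integrable upper bound on the log-likelihood, which is delicate when the noise variance can vanish. Following Allassonnière et al. [1], the authors of [4] bound the likelihood through the distance from the data to the noiseless trajectories, and then maximize in the variance. This creates a logarithmic singularity, which they integrate using covering numbers, a decomposition into shells and a tail assumption. Mantoux et al. [7] prove consistency for a related model of matrix data.

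We keep the distance bound of [1, 4], but *average it over the sample before looking at the variance*. No singularity appears. The estimated variance stays in a compact interval as soon as the distance is not almost surely zero, and Wald's argument then takes a few lines. Confining the variance first is also the strategy of Chen [3, Lemma 3.1] and Liu et al. [6] for finite mixtures.

We do not prove the statement of [4] verbatim, because it is false (Proposition 1). Its proof claims that the likelihood vanishes when the covariance of the random effects degenerates, whereas the limit can be a perfectly good model. Theorem 1 takes these limits into account. We also have to fix the meaning of the likelihood and of some hypotheses. We do so as the proof in [4] uses them, and explain these choices in Section 3.4.

Section 2 sets up the model. Section 3 contains the counterexamples and the corrected theorem, and Section 4 applies it to piecewise logistic curves. The proof, given in Appendix A, uses no result from [4].

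## 2 Generic Mixed Effects Model

### 2.1 The Statistical Model

A sampling unit is a group of $\ell\geqslant1$ individuals, the basic case being $\ell=1$. We observe $x=(t,y)$, where $t$ collects the acquisition times and $y\in\mathbb R^k$ the measurements. The latent variable of the unit is $z=(z_{\rm pop},z_1,\dots,z_\ell)\in\mathbb R^p$, with $p=p_{\rm pop}+\ell\,p_{\rm ind}$. The geometry enters only through the noiseless measurements $\gamma_t(z)\in\mathbb R^k$, a measurable function of $(t,z)$.

Fix $\omega\geqslant0$. Let $\Lambda$ be the set of pairs $\lambda=(\overline{z_{\rm pop}},\Sigma)$ with $\|\overline{z_{\rm pop}}\|\leqslant\omega$ and $\Sigma$ positive definite of size $p_{\rm ind}$. Let $\Theta^\omega=\Lambda\times\,]0,+\infty[$. Given a fixed positive definite matrix $D$, we set, for $\theta=(\lambda,\sigma)\in\Theta^\omega$,

$$
q(x|\theta)=\int\varphi_\sigma\big(y-\gamma_t(z)\big)\,N_\lambda(\mathrm dz),
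\qquad
N_\lambda=\mathcal N(\overline{z_{\rm pop}},D)\otimes\mathcal N(0,\Sigma)^{\otimes\ell},
\tag{1}
$$

where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_k)$. This function is positive. It is continuous in $\theta$, because $N_\lambda$ varies continuously in total variation and $\varphi_\sigma$ in the uniform norm.

Let $\rho(x)=\operatorname{ess\,inf}_z\|y-\gamma_t(z)\|$, which is measurable by Fubini's theorem. Bounding the integrand in (1) gives

$$
\log q(x|\theta)\leqslant-k\log\sigma-\frac{\rho(x)^2}{2\sigma^2}.
\tag{2}
$$

The inverse Wishart prior of [4] is

$$
\pi(\theta)\propto\Big(|\Sigma|^{-1/2}\,\mathrm e^{-\operatorname{tr}(V\Sigma^{-1})/2}\Big)^{m_\Sigma}\Big(\sigma^{-1}\,\mathrm e^{-v^2/(2\sigma^2)}\Big)^{m_\sigma},
$$

with $V$ positive definite and $v,m_\Sigma,m_\sigma>0$. We use only that $\pi>0$ and that $\sigma^{-a}\pi(\theta)$ is bounded for every $a\geqslant0$. In particular, by (2),

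$$
\log\pi(\theta)+\sum_{i=1}^n\log q(x_i|\theta)
$$

is bounded above on $\Theta^\omega$. We call *MAP estimator* any $\hat\theta_n\in\Theta^\omega$ at which this function is within $1$ of its supremum. Such points always exist, and they include every exact maximizer.

Let $P$ be the law of $x$, which need not belong to the model. We write

$$
L(\theta)=\mathbb E_P[\log q(x|\theta)],\qquad
\mathbb E^*=\sup_{\Theta^\omega}L,\qquad
\Theta_*^\omega=\{\theta\in\Theta^\omega\mid L(\theta)=\mathbb E^*\}.
$$

By (2), $L$ is well defined with values in $[-\infty,+\infty[$.

### 2.2 Regular and Critical Variables

As in [4], each of the $2p$ directions in which a coordinate of $z$ can diverge is declared *regular* or *critical*. A sequence in $\mathbb R^p$ *escapes* if all its coordinates have limits in $[-\infty,+\infty]$, not all finite. An escaping sequence is critical if some coordinate diverges in a critical direction, and regular otherwise. The hypotheses are the following, for almost every $t$.

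- **(H 1)** $p<k$, and $\gamma_t$ is locally Lipschitz.
- **(H 2)** The units $x_1,x_2,\dots$ are independent with law $P$.
- **(H 3)** Given $t$, the vector $y$ has a density.
- **(H 4)** $\|\gamma_t\|\to+\infty$ along regular escaping sequences.
- **(H 5)** The finite limits of $\gamma_t$ along critical escaping sequences lie in a Lebesgue-null set.

The continuity and tail decay of the density, assumed in [4], are dropped. So are the growth rate in (H 4) and the global Lipschitz bound used in [4, Lemma 3]. Apart from (H 2), the hypotheses serve only to ensure the separation property

- **(S)** $P(\rho>0)>0$.

## 3 Consistency of the Maximum a Posteriori Estimator

### 3.1 The Optimal Set May Be Empty

Theorem 2 of [4] asserts that $\Theta_*^\omega\neq\varnothing$ and that $\delta(\hat\theta_n,\Theta_*^\omega)\to0$ in probability, for any metric $\delta$ compatible with the topology of $\Theta^\omega$.

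**Proposition 1 (Counterexamples)** *The set $\Theta_*^\omega$ can be empty under the hypotheses of [4, Theorem 2], and under (H 1)–(H 5) above. This remains so if singular matrices $\Sigma$ are admitted.*

*Proof* Take $\ell=1$, deterministic times, a scalar population variable $u$ and $D=1$. In both examples, $P$ has a continuous density $f$ with Gaussian tails, and $H=\int f\log f$ is finite. By Gibbs' inequality, $L(\theta)\leqslant H$, with equality only if $q(\cdot|\theta)=f$. So it suffices to show that $\mathbb E^*=H$ and that $f$ is not in the model.

*1. A vanishing variance.* Let $\gamma(u,w)=(u,w,0)$, both variables being regular. Here $p=2<3=k$ and (H 5) is void. The form of (H 4) stated in [4] holds because $\|\gamma\|_\infty\geqslant\min(1,|w|)\,|u|$, and symmetrically. The model distribution is

$$
\mathcal N\big((\bar u,0,0),\ \operatorname{diag}(1+\sigma^2,\ \Sigma+\sigma^2,\ \sigma^2)\big).
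\tag{3}
$$

Take $P=\mathcal N(0,\operatorname{diag}(2,1,1))$. Then $L(0,\Sigma,1)\to H$ as $\Sigma\to0$, but (3) differs from $P$ whenever $\Sigma>0$.

*2. An exploding variance.* Let $g$ be the sigmoid function. Consider a translated logistic geodesic with the time-warp of [4], observed at four times:

$$
\gamma(u,\xi,\tau)=u\mathbf 1+G,\qquad G_j=g\big(\mathrm e^\xi(j-\tau)\big),\quad j=1,\dots,4,
$$

where $\mathbf 1=(1,1,1,1)$. Here $p=3<4=k$. The variable $u$ is regular, since $\|\gamma\|_\infty\geqslant|u|-1$. The variables $\xi$ and $\tau$ are critical in the same way as in [4, Theorem 3]: $\gamma$ has a limit when either of them tends to $+\infty$ or to $-\infty$.

Our form of (H 5) also holds. The numbers $\mathrm e^\xi(j-\tau)$ form an arithmetic progression, so along a subsequence either they converge to an arithmetic progression or at least three of them tend to $\pm\infty$. Hence the finite limits of $\gamma$ lie in finitely many smooth images of $\mathbb R^3$.

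Let $P$ be the law of $(U+B)\mathbf 1+\varepsilon$, where $U\sim\mathcal N(0,1)$, $B\sim\text{Bernoulli}(1/2)$ and $\varepsilon\sim\mathcal N(0,I_4)$ are independent. Under $\theta_s=(0,\operatorname{diag}(1,s^2),1)$, the vector $G$ tends in law to $B\mathbf 1$ as $s\to\infty$, so $q(\cdot|\theta_s)\to f$ pointwise. As $G$ is bounded, $|\log q(y|\theta_s)|\leqslant C(1+\|y\|^2)$ uniformly in $s$. Thus $L(\theta_s)\to H$.

Suppose now that $q(\cdot|\theta)=f$ for some $\theta$, with $\Sigma$ possibly singular. Comparing Laplace transforms at $b\in\mathbb R^4$,

$$
\tfrac12(\sigma^2-1)\|b\|^2=\log\mathbb E\,\mathrm e^{\langle b,B\mathbf 1\rangle}-\log\mathbb E\,\mathrm e^{\langle b,\bar u\mathbf 1+G\rangle}=O(\|b\|).
$$

So $\sigma=1$, and $\bar u\mathbf 1+G$ has the law of $B\mathbf 1$. This is impossible because $G_1<G_2$. □

The faulty step in [4] is Lemma 4 (C 1), according to which the likelihood tends to zero when $\|\Sigma^{-1}\|$ or $\|\Sigma\|$ diverges. The two examples contradict these two cases.

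### 3.2 Completing the Parameter Space

We therefore make room for degenerate covariances. A *completion* of $\Theta^\omega$ is a space $\overline\Theta=K\times\,]0,+\infty[$, where $K$ is any compact metrizable space containing $\Lambda$ as a dense subspace. The noise level is not compactified. For $\theta\in\overline\Theta$, we set

$$
q(x|\theta)=\limsup_{\theta'\to\theta,\ \theta'\in\Theta^\omega}q(x|\theta').
\tag{4}
$$

This agrees with (1) on $\Theta^\omega$ and still satisfies (2). We extend $L$ accordingly and put

$$
\overline\Theta_*=\{\theta\in\overline\Theta\mid L(\theta)\geqslant\mathbb E^*\},
\qquad\text{so that}\qquad
\overline\Theta_*\cap\Theta^\omega=\Theta_*^\omega .
$$

For example, assume (H 1) and (H 4) with no critical variable. One may then add to $\Lambda$ the singular covariances and one point at infinity. At a singular $\Sigma$, (4) is simply (1), by weak continuity of $N_\lambda$. At infinity it is zero, because $\|z\|$, and hence $\|\gamma_t(z)\|$, diverges in probability.

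### 3.3 The Consistency Theorem

**Theorem 1 (Consistency of the MAP estimator)** *Assume (H 1)–(H 5), or only (H 2) and (S). Let $(\hat\theta_n)$ be any MAP estimator and $\overline\Theta$ any completion.*

1. *The set $\overline\Theta_*$ is non-empty, and $\delta(\hat\theta_n,\overline\Theta_*)\to0$ almost surely for every metric $\delta$ compatible with the topology of $\overline\Theta$.*
2. *Assume moreover that no degenerate model is optimal:*

   **(H 6)** $\quad L(\theta)<\mathbb E^*$ *for all* $\theta\in\overline\Theta\setminus\Theta^\omega$.

   *Then $\Theta_*^\omega\neq\varnothing$, and $\delta(\hat\theta_n,\Theta_*^\omega)\to0$ almost surely for every metric $\delta$ compatible with the topology of $\Theta^\omega$.*

The proof is in Appendix A. The second assertion is the conclusion of [4], with almost sure convergence in place of convergence in probability.

The proof is unchanged if $\Lambda$ is replaced by a non-empty compact subset, for instance by confining the eigenvalues of $\Sigma$ to a compact subinterval of $]0,+\infty[$. One can then take $K=\Lambda$. Hypothesis (H 6) becomes void, and the conclusion of [4] holds for this restricted model with no further assumption.

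For a fixed design, (H 6) has an intrinsic meaning. The following complement, proved in Section A.3, is not needed for Theorem 1.

**Proposition 2 (Meaning of (H 6))** *Assume (H 2) and (S), with deterministic times and $\mathbb E_P\|y\|^2<+\infty$. Then $L(\hat\theta_n)\to\mathbb E^*$ almost surely. Moreover, (H 6) holds for some completion if and only if every maximizing sequence of $L$ in $\Theta^\omega$ is relatively compact in $\Theta^\omega$.*

### 3.4 Comparison with the Original Setting

Three conventions of Section 2 call for comment.

*Independent units.* The appendix of [4] works with a product of marginal likelihoods, which amounts to drawing $z_{\rm pop}$ afresh for each unit. We do the same. With one draw for the whole cohort, as in [4, Section 2.3.2], the set $\Theta_*^\omega$ is the wrong target.

Indeed, take model (3) and $P=\mathcal N(0,\operatorname{diag}(2,3,1))$. Then $\Theta_*^\omega=\{(0,2,1)\}$, and (H 6) holds for the completion described in Section 3.2. With a common $u$, the Gaussian log-likelihood divided by $n$ converges almost surely, locally uniformly, to a constant plus

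$$
-2\log\sigma-\frac3{2\sigma^2}-\frac12\log(\Sigma+\sigma^2)-\frac3{2(\Sigma+\sigma^2)}.
$$

This is larger at $\Sigma=\sigma^2=3/2$ than at $(\Sigma,\sigma)=(2,1)$.

*The integer $\ell$.* We count the dimensions in (H 1) on the unit whose marginal likelihood is used. To use individual marginals when (H 1) holds only for some $\ell>1$, one has to check (S) for a single individual, and this is not automatic. For $\gamma(u,w)=(u,w)$, $D=1$ and $P=\mathcal N(0,I_2)$, (H 1) holds with $\ell=2$, yet the individual marginal fits $P$ only in the limit $\sigma\to0$.

*Hypotheses (H 3)–(H 5).* The times are left implicit in the density of [4], and we read it as conditional on them. Hypotheses (H 4) and (H 5) are stated there one coordinate at a time, but the proof of Lemma 4 applies them to jointly diverging coordinates. We have adopted this joint form, which the coordinatewise one does not imply. For example, a smooth map equal to $(u,w,0)$ for $|u-w|\geqslant1$ satisfies the coordinatewise (H 4), and its image can be dense in $\mathbb R^3$.

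Under either form, the argument of [4] requires the data to be almost surely at positive distance from the noiseless trajectories. This is stronger than (S).

## 4 Application to the Piecewise Logistic Model

For the model of tumor scores in [4, Section 4.1], (S) can be checked directly, so the form given to (H 4) and (H 5) does not matter. We set $\gamma_t(z)=0$ for those $z$ at which the formulas of that model are not defined or its constraints fail.

**Corollary 1 (Piecewise logistic curves)** *Assume $p<k$, (H 2) and (H 3). Then the piecewise logistic model satisfies (S), and Theorem 1 applies to it.*

*Proof* The map $\gamma_t$ is built from arithmetic operations, exponentials, logarithms and finitely many comparisons. It is thus definable in the real exponential field, which is o-minimal [12]. In an o-minimal structure, neither definable maps nor closures increase dimension. Moreover, a definable subset of $\mathbb R^k$ of dimension less than $k$ is a finite union of non-open cells [9, Chapters 3 and 4], and so is Lebesgue-null. Hence the closure of $\gamma_t(\mathbb R^p)$ is null, and (H 3) gives $\rho>0$ almost surely. □

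## 5 Discussion and Perspective

The two variance parameters of the model behave differently. The noise level cannot degenerate, because a positive fraction of the data stays away from all noiseless trajectories. This remark replaces Lemmas 2 and 3 of [4], and the tail assumption with them. The optimal covariance can degenerate, and a fixed prior does not prevent the estimator from following it.

For random times, Theorem 1 holds for every completion, but a coarse completion may enlarge $\overline\Theta_*$ through the upper limit (4). It would be useful to extend Proposition 2 to this case under simple conditions on the trajectories.

## A Proof of the Consistency Theorem

### A.1 Lemma

**Lemma 1** *Under (H 1), (H 3), (H 4) and (H 5), $\rho>0$ almost surely. In particular, (S) holds.*

*Proof* Fix $t$, and let $y=\lim_j\gamma_t(z^j)$ be a point in the closure of $\gamma_t(\mathbb R^p)$. After extraction, $(z^j)$ either converges or escapes. If it converges, $y$ belongs to $\gamma_t(\mathbb R^p)$, which is null as a locally Lipschitz image of $\mathbb R^p$ with $p<k$. If it escapes, it is critical by (H 4), so $y$ belongs to the null set of (H 5). The closure is therefore null. Since $\rho(t,\cdot)>0$ outside it, (H 3) gives the result. □

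### A.2 Proof of Theorem 1

If $\mathbb E^*=-\infty$, every parameter is optimal and there is nothing to prove. Assume $\mathbb E^*>-\infty$. We write $f_\theta=\log q(\cdot|\theta)$, $Pf=\mathbb E_P[f]$ and $P_nf=\frac1n\sum_{i\leqslant n}f(x_i)$.

Choose $\theta^j\in\Theta^\omega$ with $L(\theta^j)\to\mathbb E^*$. Choose also a countable base $\mathscr U$ of $\overline\Theta$, made of non-empty open sets on each of which $\sigma$ is bounded away from $0$. For $U\in\mathscr U$, let

$$
f_U=\sup_{\theta\in U\cap\Theta^\omega}f_\theta .
$$

By continuity, this supremum can be taken over a countable set, so $f_U$ is measurable.

The countably many functions $f_{\theta^j}$, $f_U$ and $\min(\rho^2,1)$ are each bounded above, by (2). By the strong law of large numbers, almost surely $P_nf\to Pf\in[-\infty,+\infty[$ for all of them. We fix such an outcome.

*Step 1: the estimator fits asymptotically as well as any parameter.* For every $j$, the definition of $\hat\theta_n$ gives

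$$
P_nf_{\hat\theta_n}\geqslant P_nf_{\theta^j}+\frac{\log\pi(\theta^j)-\log\sup\pi-1}{n}.
$$

Letting $n\to\infty$ and then $j\to\infty$, we obtain

$$
\liminf_nP_nf_{\hat\theta_n}\geqslant\mathbb E^*>-\infty.
\tag{5}
$$

*Step 2: the noise level stays in a compact interval.* By (S), $c=\frac12P\min(\rho^2,1)$ is positive. Averaging (2) over the sample, we have for all large $n$

$$
P_nf_{\hat\theta_n}\leqslant-k\log\hat\sigma_n-\frac{c}{2\hat\sigma_n^2}.
$$

The right-hand side tends to $-\infty$ when $\hat\sigma_n$ tends to $0$ or to $+\infty$. By (5), $(\hat\sigma_n)$ stays in a compact subset of $]0,+\infty[$. As $K$ is compact, $(\hat\theta_n)$ is relatively compact in $\overline\Theta$.

*Step 3: every cluster point is optimal.* Let $\theta$ be a cluster point of $(\hat\theta_n)$, and let $U_1\supset U_2\supset\cdots$ be a base of neighborhoods of $\theta$ taken from $\mathscr U$. For each $h$, we have $\hat\theta_n\in U_h$, and hence $P_nf_{U_h}\geqslant P_nf_{\hat\theta_n}$, for infinitely many $n$. So $Pf_{U_h}\geqslant\mathbb E^*$ by (5). The functions $f_{U_h}$ are bounded above and decrease to $f_\theta$ by (4). Monotone convergence yields $L(\theta)\geqslant\mathbb E^*$, that is, $\theta\in\overline\Theta_*$.

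By Steps 2 and 3, every subsequence of $(\hat\theta_n)$ has a further subsequence converging to a point of $\overline\Theta_*$. Hence this set is non-empty, and $\delta(\hat\theta_n,\overline\Theta_*)\to0$ for every compatible metric. Under (H 6), $\overline\Theta_*=\Theta_*^\omega$. The same subsequences then converge within $\Theta^\omega$, which proves the second assertion. □

### A.3 Proof of Proposition 2

We use a compactification by mixing distributions, as in [5]. Let $\mu_\lambda$ be the law of $\gamma(z)$ under $N_\lambda$. We view it in the compact metrizable space $\mathscr P$ of probability measures on $\mathbb R^k\cup\{\infty\}$, with the weak topology. The map $\lambda\mapsto(\lambda,\mu_\lambda)$ embeds $\Lambda$ in $(\Lambda\cup\{\infty\})\times\mathscr P$, the first factor being the one-point compactification. Let $K$ be the closure of its image.

With $\varphi_\sigma(\infty)=0$, the integral $\int\varphi_\sigma(y-w)\,\mu(\mathrm dw)$ is continuous in $(\mu,\sigma)$. It therefore equals the extension (4).

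If $\mu(\mathbb R^k)=0$, then $L=-\infty$. Otherwise some open ball $B$ has $\mu(B)>0$, and $\mu'(B)>\mu(B)/2$ for all $\mu'$ near $\mu$. This gives $|\log q(y|\theta')|\leqslant C(1+\|y\|^2)$ for all $\theta'$ near the point considered. By dominated convergence, $L$ is finite and continuous at that point.

In particular, $\mathbb E^*>-\infty$ and $L$ is continuous at every point of $\overline\Theta_*$. By density of $\Theta^\omega$, each such point satisfies $L=\mathbb E^*$ and is the limit of a maximizing sequence. Steps 2 and 3 now give $L(\hat\theta_n)\to\mathbb E^*$ almost surely. If all maximizing sequences are relatively compact in $\Theta^\omega$, we also get $\overline\Theta_*\subset\Theta^\omega$, which is (H 6).

Conversely, suppose that (H 6) holds for some completion. A maximizing sequence satisfies (5) with $P$ in place of $P_n$, so Steps 2 and 3 apply to it. Each of its subsequences thus has a cluster point in $\overline\Theta_*\subset\Theta^\omega$. □

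## References

1. S. Allassonnière, Y. Amit, and A. Trouvé. Towards a coherent statistical framework for dense deformable template estimation. *Journal of the Royal Statistical Society, Series B*, 69(1):3–29, 2007.
2. R. R. Bahadur. Rates of convergence of estimates and test statistics. *The Annals of Mathematical Statistics*, 38(2):303–324, 1967.
3. J. Chen. Consistency of the MLE under mixture models. *Statistical Science*, 32(1):47–63, 2017. arXiv:1607.01251.
4. J. Chevallier, V. Debavelaere, and S. Allassonnière. A coherent framework for learning spatiotemporal piecewise-geodesic trajectories from longitudinal manifold-valued data. Manuscript, hal-01646298. Journal version: *SIAM Journal on Imaging Sciences*, 14(1):349–388, 2021.
5. J. Kiefer and J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics*, 27(4):887–906, 1956.
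6. G. Liu, P. Li, Y. Liu, and X. Pu. On consistency of the MLE under finite mixtures of location-scale distributions with a structural parameter. arXiv:2507.13764.
7. C. Mantoux, S. Durrleman, and S. Allassonnière. Asymptotic analysis of a matrix latent decomposition model. *ESAIM: Probability and Statistics*, 26:208–242, 2022.
8. J.-B. Schiratti, S. Allassonnière, O. Colliot, and S. Durrleman. A Bayesian mixed-effects model to learn trajectories of changes from repeated manifold-valued observations. *Journal of Machine Learning Research*, 18(133):1–33, 2017.
9. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
10. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 2000.
11. A. Wald. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, 20(4):595–601, 1949.
12. A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
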